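# Constrained Networked Optimization at a Linear Rate Nearly Independent of Network Size via Large-Step Saddle-Point Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the speed of constant step-size saddle-point dynamics depends on the number $N$ of agents. We consider the optimal consensus problem and the resource allocation problem, with general convex costs and non-identical compact convex sets. The data are arbitrary up to a small Gaussian perturbation. We prove that the product of the primal and dual step-sizes can then exceed its worst-case stability limit by a factor of order $N/\log N$. With such step-sizes and with high probability, the last iterate converges globally and linearly to the exact solution of the perturbed problem, with a time constant polylogarithmic in $N$. No strong convexity, polyhedrality or error bound is assumed. In contrast, optimistic gradient, extra-gradient and primal-dual hybrid gradient methods have time constant $\Omega(N)$ for all classical step-sizes, already on scalar economic dispatch. Distributed implementations are given for both problems.

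## I. Introduction

Two models underlie much of distributed optimization. In the optimal consensus problem, agents agree on one decision that satisfies all of their private constraints. In the resource allocation problem, they choose separate decisions that jointly meet a demand. Both models are intended for large networks, so it matters whether the number of iterations grows with the number of agents.

Huang, Meng, Sun and Ren [1] treated both problems as constrained saddle-point problems. They applied projected Optimistic Gradient Descent Ascent (OGDA) and Extra-gradient (EG) methods with constant step-sizes, and obtained exact convergence with an ergodic rate $O(1/k)$. With private nonsmooth terms, sublinear rates are unavoidable in the high-dimensional worst case [2], [3]. Linear rates are known under metric subregularity or related error bounds [4]–[6], but their constants depend on the instance and can be arbitrarily poor.

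Smoothed analysis [7] controls such constants by perturbing an arbitrary instance slightly. The authors of [8] proved that OGDA and EG solve perturbed matrix games in a number of iterations that is polynomial in the dimensions and logarithmic in the accuracy. The author of [9] obtained bounds of this form for the restarted primal-dual hybrid gradient method (PDHG) on random linear programs. Generic and random perturbations of more general problems are studied in [10]–[12]. In a network the dimension is at least $N$, so a bound that is polynomial in the dimension does not give scalability.

This dependence on $N$ is real. We show that the time constant is $\Omega(N/(\alpha\beta))$, where $\alpha$ and $\beta$ are the primal and dual step-sizes and the coupling has unit norm. Worst-case stability requires $\alpha\beta=O(1)$, and for PDHG the threshold is $4/3$ [13]. A scalable rate therefore requires step-sizes far outside the region covered by monotone operator theory. Our contributions are as follows.

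**c1)** For both problems, we prove global linear convergence on perturbed instances for products $\alpha\beta$ as large as order $N/\log N$. With the other parameters fixed, the time constant is $O(\log N)$ for resource allocation and $O(\log^{3/2}N)$ for consensus.

**c2)** We prove the lower bound $\Omega(N/(\alpha\beta))$ for OGDA, EG and PDHG. Our upper bound for resource allocation has this same order throughout the admissible range of $\alpha\beta$.

**c3)** We give distributed implementations. Apart from the diameter or condition number of the graph, their communication cost is also polylogarithmic in $N$.

Several earlier ideas are related. The Shapley–Folkman argument shows that $m$ coupling constraints leave only about $m$ agents undecided [14]. Random costs are known to regularize the dual of an allocation linear program [15]. Local rates of primal-dual methods depend only on the active variables [16], and practical solvers try large steps adaptively [17]. The new ingredient here is a *global* stability inequality for general convex agents (Lemma 4). Cutting-plane methods [18] also have iteration counts essentially independent of $N$, even in the worst case, but they maintain a common polytope and $m\times m$ matrices. Our results concern constant step-size dynamics, in which each agent stores a few vectors.

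Section II states the problems, and Section III gives the dynamics and the main theorems. Section IV presents the distributed algorithms. Section V contains two examples and Section VI concludes. Proofs are in the Appendix.

## II. Preliminaries and Formulation

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\mathcal P_Z$ is the projection onto $Z$. For stacked vectors $y=\mathrm{col}(y_i)_{i=1}^N$, let $\langle y,y'\rangle_N=y^Ty'/N$ and $\|y\|_N^2=\langle y,y\rangle_N$. The Gaussian width of a compact set $Z\subset\mathbb R^n$ is $\mathrm{wid}(Z)=\mathbb E\max_{z\in Z}\xi^Tz$, where $\xi\sim\mathcal N(0,I)$. It is translation invariant, and
$$\mathrm{diam}(Z)/\sqrt{2\pi}\le \mathrm{wid}(Z)\le\sqrt n\,\mathrm{diam}(Z).$$
We write $r_N=\sqrt m+\sqrt{2\ln N}$.

### A. Problem Formulation

Consider $N$ agents on a graph $\mathcal G$. The optimal consensus problem is
$$\min_{x\in\mathbb R^m}\ \frac1N\sum_{i=1}^N f_i(x)+b^Tx\quad\text{s.t.}\quad x+a_i\in\Omega_i\ \text{ for all } i. \tag{1}$$
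The resource allocation problem with $m$ resources is
$$\min_{y_i\in\Omega_i}\ \frac1N\sum_{i=1}^N\big(h_i(y_i)+a_i^Ty_i\big)\quad\text{s.t.}\quad \frac1N\sum_{i=1}^N(W_iy_i-d_i)=b. \tag{2}$$
The vectors $a_i$ and $b$ are the perturbations. In (1) they displace the private sets and tilt the average cost. In (2) they change the private marginal costs and the average demand.

**Assumption 1.** (i) $\mathcal G$ is undirected and connected. (ii) Each $\Omega_i$ is nonempty, compact and convex. (iii) Each $f_i$ is convex on $\mathbb R^m$ with a $\kappa$-Lipschitz gradient. (iv) Each $h_i$ is convex and continuous on $\Omega_i$, and the constraint is scaled so that $\|W_i\|\le1$.

**Assumption 2.** The vectors $a_1,\dots,a_N,b$ are independent with law $\mathcal N(0,\sigma^2I)$, where $\sigma>0$. All other data are arbitrary and fixed in advance.

### B. Unified Problem Framework

Let $Ay=\frac1N\sum_iW_iy_i$, and let $g$ be convex with a $\kappa$-Lipschitz gradient. Consider
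$$\min_{y\in\mathcal Y}\max_{\lambda\in\mathbb R^m}\ \mathcal L(y,\lambda)=\frac1N\sum_{i=1}^N\big(h_i(y_i)+a_i^Ty_i\big)+\lambda^TAy-g(\lambda)-b^T\lambda \tag{3}$$
in the following two cases.

*Allocation case.* Here $\mathcal Y=\prod_i\Omega_i$, and $w>0$ is any upper bound on $\max_i\mathrm{wid}(\Omega_i)$. Problem (2) corresponds to $g(\lambda)=\frac1N\sum_id_i^T\lambda$ and $\kappa=0$.

*Consensus case.* Here $\lambda=x$, $W_i=I$, $g=\frac1N\sum_if_i$ and $h_i(y_i)=\max_{v\in\Omega_i}(-v^Ty_i)$. For a constant $c>0$, set
$$\mathcal Y=\Big\{y:\frac1N\sum_i\|y_i\|\le c\Big\},\qquad w=c\,r_N .$$
Eliminating $y$ gives problem (1) with its constraints replaced by the penalty $c\max_i\mathrm{dist}(x+a_i,\Omega_i)$.

In both cases $\mathrm{wid}(\mathcal Y)\le Nw$. Fix $R\ge\sigma$. Let $\mathcal E$ be the event that (3) has a saddle point $(y^*,\lambda^*)$ with $\|\lambda^*\|\le R$. In the consensus case, $\mathcal E$ also requires $\lambda^*$ to be feasible for (1). On $\mathcal E$, the point $\lambda^*$ solves (1) or the point $y^*$ solves (2), respectively.

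**Remark 1.** A Slater margin $r_0$ gives values of $R$ and $c$ that do not involve $N$. For (2), suppose that every right-hand side within distance $r_0$ of $b$ is attainable. The saddle inequality then bounds $r_0\|\lambda^*\|$ by the average oscillation of the local costs. For (1), suppose that the feasible set contains a ball of radius $r_0$. It then suffices that $r_0c$ exceed the optimality gap at its center, and that $R$ bound the feasible set.

## III. Saddle-Point Dynamics Design

### A. Primal-dual algorithm with a large step-size

We combine a proximal step in $y$ with an optimistic step in $\lambda$:
$$y^{k+1}=\arg\min_{y\in\mathcal Y}\Big\{\mathcal L(y,\lambda^k)+\frac1{2\alpha}\|y-y^k\|_N^2\Big\}, \tag{4a}$$
$$\lambda^{k+1}=\lambda^k+\beta\big(A(2y^{k+1}-y^k)-\nabla g(\lambda^k)-b\big). \tag{4b}$$
This is PDHG [19] in the form of Condat and Vũ [20]. Its usual analysis uses a metric that is positive definite only when $\alpha\beta\|A\|^2<1$, where $\|A\|\le1$ is taken with respect to $\|\cdot\|_N$.

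We choose the step-sizes differently. Fix $\delta\in(0,1)$ and define
$$\Theta=\frac{48(w+\kappa R+r_NR)}{\sigma},\qquad M=2\ln\frac{2eN}{\delta}+2m\ln\Theta .$$
We require
$$\alpha\ge\frac{32Nw}{\sigma\delta},\qquad 0<\alpha\beta\le\frac{N}{8M},\qquad 2\beta\kappa\le1. \tag{5}$$

### B. Convergence analysis

The main result is proved in Appendix A.

**Theorem 1.** *Consider either case of (3) under Assumptions 1–2. Let (5) hold, and set*
$$\tau=40+\frac{6144\,R\sqrt m}{\sigma\delta\beta}.$$
*There is an event contained in $\mathcal E$, of probability at least $\mathbb P(\mathcal E)-\delta$, on which the following holds. For all $y^0\in\mathcal Y$, all $\|\lambda^0\|\le R$ and all $k\ge0$, the iterates of (4) satisfy*
$$\|\lambda^k-\lambda^*\|\le5R\Big(1-\frac1\tau\Big)^k,\qquad \|y^k-y^*\|\le\frac{2NR}{\beta}\Big(1-\frac1\tau\Big)^k. \tag{6}$$
*For the smallest $\alpha$ and the largest $\beta$ allowed by (5),*
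$$\tau=O\Big(1+\frac{R\sqrt m}{\sigma\delta}\Big(\kappa+\frac{wM}{\sigma\delta}\Big)\Big), \tag{7}$$
*with an absolute implied constant.*

**Remark 2.** The classical condition allows for every agent to react to a change of $\lambda$ with gain $\alpha$. An agent can do so only if it is nearly indifferent at $\lambda^*$. After the perturbation, the effective number of such agents is at most $M$. The average gain is then of order $\alpha M/N$, which explains the second condition in (5). The main difficulty is that $\lambda^*$ depends on all the $a_i$, and it typically makes some agents exactly indifferent.

To show that a large product $\alpha\beta$ is necessary, consider the economic dispatch problem
$$\min_{y\in[-1,1]^N}\ \frac1N\sum_ia_iy_i\quad\text{s.t.}\quad\frac1N\sum_iy_i=b. \tag{8}$$
For OGDA and EG, we apply the step-size $\alpha$ to the local gradients $a_i+\lambda$, and $\beta$ to the dual gradient $Ay-b$. The next result is proved in Appendix B.

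**Theorem 2.** *Let Assumption 2 hold and let $\alpha,\beta>0$ satisfy $\alpha\beta\le N/8$. Apply (4), projected OGDA or projected EG to (8). Almost surely on $\{|b|<1\}$, there are initial points arbitrarily close to the saddle point for which*
$$\limsup_{k\to\infty}\|(y^k,\lambda^k)-(y^*,\lambda^*)\|^{1/k}\ \ge\ 1-\frac{2\alpha\beta}{N}.$$

**Remark 3.** Rebalancing the two step-sizes within the classical region thus cannot give a time constant below order $N$. Theorem 1 lowers it to order $\log N$.

## IV. Unified Distributed Algorithms via Saddle-Point Dynamics

In the complexity statements of this section, we use the step-sizes of (7). The parameters $m,\kappa,\sigma,\delta,R$ are fixed, together with $c$ for problem (1) and $w$ for problem (2).

### A. Distributed constrained optimal consensus problem

Put $v_i=-y_i$. In the consensus case, (4) becomes
$$\begin{aligned}
\hat v_i&=v_i^k+\alpha x^k-\alpha\,\mathcal P_{\Omega_i-a_i}\big(x^k+v_i^k/\alpha\big),\\
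v_i^{k+1}&=\max\{0,\,1-\theta_k/\|\hat v_i\|\}\,\hat v_i,\\
x^{k+1}&=x^k-\frac\beta N\sum_i\big(\nabla f_i(x^k)+b+2v_i^{k+1}-v_i^k\big).
\end{aligned} \tag{9}$$
Here $\theta_k$ is the least nonnegative number with $\frac1N\sum_i\max\{0,\|\hat v_i\|-\theta_k\}\le c$, and $v_i^{k+1}=0$ if $\hat v_i=0$.

The first line is Moreau's identity. A multiplier for the constraint $y\in\mathcal Y$ adds a multiple of $\|v_i\|$ to each support function. This enlarges each set by a ball and gives the second line.

On a breadth-first spanning tree, a sum is computed and broadcast in $O(\mathrm{diam}\,\mathcal G)$ rounds. The random-pivot search of [21] finds $\theta_k$ with $O(\log N)$ scalar aggregations in expectation. Theorem 1 therefore gives the following result.

**Corollary 1.** *Under Assumptions 1–2, with probability at least $\mathbb P(\mathcal E)-\delta$, algorithm (9) is within distance $\varepsilon$ of the solution of (1) after*
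$$O\big(\log^{3/2}N\,\log(1/\varepsilon)\big)$$
*iterations. Each iteration uses one gradient and one projection per agent, and $O(\mathrm{diam}\,\mathcal G\cdot\log N)$ communication rounds in expectation.*

**Remark 4.** The largest of the $N$ displacements has size about $\sigma r_N$. To preserve a fixed Slater margin one may take $\sigma$ of order $1/r_N$. The bound (7) is then still polylogarithmic in $N$.

### B. Distributed resource allocation problem

For (2), no tree or exact averaging is needed. Let $H_k\in\mathbb R^{N\times N}$ be mixing matrices with
$$H_k\mathbf 1=\mathbf 1,\qquad \mathbf 1^TH_k=\mathbf 1^T,\qquad \Big\|H_k-\frac{\mathbf 1\mathbf 1^T}N\Big\|\le\eta:=\frac1{10N^{3/2}\tau}. \tag{10}$$
Let $\chi$ be the ratio of the largest to the smallest positive Laplacian eigenvalue of $\mathcal G$. Chebyshev gossip implements such a matrix in $O(\sqrt\chi\ln(1/\eta))$ rounds [22]. Products of time-varying doubly stochastic matrices may also be used.

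Start from $y_i^0\in\Omega_i$, $z_i^0=0$ and a common $\lambda_i^0$ of norm at most $R$. Agent $i$ runs
$$\begin{aligned}
y_i^{k+1}&=\arg\min_{y_i\in\Omega_i}\Big\{h_i(y_i)+(a_i+W_i^T\lambda_i^k)^Ty_i+\frac{\|y_i-y_i^k\|^2}{2\alpha}\Big\},\\
p_i^k&=\lambda_i^k+\beta\big(W_i(2y_i^{k+1}-y_i^k)-d_i-b\big),\\
\lambda_i^{k+1}&=\sum_j[H_k]_{ij}(p_j^k-z_j^k),\qquad z_i^{k+1}=p_i^k-\lambda_i^{k+1}.
\end{aligned} \tag{11}$$
The correction $z_i$ is of the type used in [23]. For a linear cost, the first line is one projection. For a nonlinear cost it is a local proximal problem, which the algorithms of [1] do not require.

**Corollary 2.** *Let Assumptions 1–2, (5) and (10) hold, and let $R\ge\beta\max_i\max_{y_i\in\Omega_i}\|W_iy_i-d_i\|$. On the event of Theorem 1, algorithm (11) satisfies (6) with every $\lambda_i^k$ in place of $\lambda^k$. Hence all agents are within $\varepsilon$ of the solution of (2) after*
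$$O\big(\log N\,\log(N/\varepsilon)\big)\ \text{iterations and}\ \ O\big(\sqrt\chi\,\log^2N\,\log(N/\varepsilon)\big)\ \text{communication rounds}.$$

The proof is in Appendix C.

**Remark 5.** The vector $b$ perturbs the *average* demand. Independent perturbations of size $\sigma$ in the individual demands would change the average by only $\sigma/\sqrt N$, and that model is not covered by the polylogarithmic bound. Also, the large step-sizes carry no guarantee outside the event of Theorem 1.

## V. Analytical Examples

*Example 1:* Consider (8) with fixed $\sigma\le0.1$ and fixed $\delta$. Take $w=1$ and $R=4\sigma$. If $|b|\le1/2$, Remark 1 gives $|\lambda^*|\le\frac4N\sum_i|a_i|$. Chebyshev's inequality then yields $\mathbb P(\mathcal E)\ge0.99-9/N$.

For $\alpha=32N/(\sigma\delta)$ and any $\alpha\beta\le N/(8M)$, Theorem 1 gives $\tau=O(N/(\alpha\beta))$. Theorem 2 gives a lower bound of the same order. The time constant is thus of order $N$ when $\alpha\beta=1$, and of order $\log N$ when $\alpha\beta=N/(8M)$.

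*Example 2:* Set $a_i=b=0$ in (8) and initialize all agents identically. Near the saddle point at the origin, (4) is linear, with characteristic polynomial
$$r^2-2(1-\alpha\beta)r+1-\alpha\beta .$$
Its value at $r=-1$ is $4-3\alpha\beta$. The saddle point is therefore unstable for $\alpha\beta>4/3$, so the perturbation cannot be dropped from Theorem 1.

## VI. Conclusion

For both networked problems, a small perturbation of the data enlarges the stable range of the step-size product by a factor of nearly $N$. Constant step-size saddle-point dynamics then converge linearly for general convex data, with a time constant polylogarithmic in the network size. We have not optimized the numerical constants or the dependence on $m$, $\sigma$ and $\delta$. It remains open whether the factor $\log N$ in $M$ is necessary.

## Appendix

We use two standard facts.

*Gaussian concentration* [24]. If $F$ is $l$-Lipschitz and $\xi\sim\mathcal N(0,I)$, then $\mathbb Ee^{F(\xi)}\le e^{\mathbb EF(\xi)+l^2/2}$. For standard Gaussian vectors $\xi_i\in\mathbb R^m$, this gives $\mathbb P(\|\xi_1\|>r_N)\le1/N$ and $\mathbb E\max_{i\le N}\|\xi_i\|\le r_N$.

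*Area formula* [25]. For a Lipschitz map $\Psi:\mathbb R^n\to\mathbb R^n$ and a Borel function $F\ge0$,
$$\int F\,|\det D\Psi|\,dp=\int\sum_{p\in\Psi^{-1}(v)}F(p)\,dv .$$

For a continuous function $\varphi$ on a compact set $Z$, let $K(\varphi)$ be the least $t\ge0$ such that some minimizer $z^\circ$ satisfies
$$\|z-z^\circ\|^2\le2t\big(\varphi(z)-\varphi(z^\circ)\big)\quad\text{for all }z\in Z.$$
Set $K(\varphi)=\infty$ if there is no such $t$. If $K(\varphi)<\infty$, the minimizer is unique. By compactness, $K$ is lower semicontinuous under uniform convergence.

We begin with three preliminary lemmas. Lemma 2 uses the sliding-paraboloid argument of Alexandrov, Bakelman and Pucci [26]; see [10] for qualitative results of this kind. The growth property in Lemma 3 is of the smoothed-gap type studied in [5].

**Lemma 1.** *Let $\gamma=\mathcal N(0,\sigma^2I)$, and let $Z$ be compact with $0\in Z$. Let $\Psi$ be 1-Lipschitz on a Borel set $E$, with $\Psi(p)-p\in Z$ for all $p\in E$. Put $F(p)=\max_{z\in Z}(-p^Tz)/\sigma^2$. Then*
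$$\gamma(\Psi(E))\le\int_Ee^{F}d\gamma\le\gamma(E)+\frac{4\,\mathrm{wid}(Z)}\sigma .$$

*Proof.* Extend $\Psi$ to a 1-Lipschitz map of the whole space, so that $|\det D\Psi|\le1$. For $p\in E$, the Gaussian density at $\Psi(p)$ is at most $e^{F(p)}$ times the density at $p$. The area formula gives the first inequality.

Let $v=\mathrm{wid}(Z)/\sigma$. Since $F\ge0$, the integral is at most $\gamma(E)+\mathbb Ee^F-1$. Since $\max_Z\|z\|\le\sqrt{2\pi}\,\mathrm{wid}(Z)$, concentration gives $\mathbb Ee^F\le e^{v+\pi v^2}$, which is at most $1+4v$ for $v\le1/4$. For $v>1/4$, the second inequality is asserted only as a bound on $\gamma(\Psi(E))$, where it is trivial. This is the only way it is used below. ∎

**Lemma 2.** *If $\varphi$ is continuous on a compact set $Z$ and $p\sim\gamma$, then for all $t>0$,*
$$\mathbb P\big(K(\varphi+p^T\cdot)>t\big)\le\frac{4\,\mathrm{wid}(Z)}{\sigma t}.$$

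*Proof.* Translate so that $0\in Z$. Let $E=\{p:K(\varphi+p^T\cdot)\le t\}$, which is closed. For $p\in E$, let $z(p)$ be the minimizer and put $\Psi(p)=p+z(p)/t$. Adding the growth inequalities at $p,p'\in E$ gives
$$-(p-p')^T(z(p)-z(p'))\ge\|z(p)-z(p')\|^2/t .$$
Hence $\Psi$ is 1-Lipschitz on $E$.

Given any $v$, let $z_v$ minimize $\varphi(z)+v^Tz-\|z\|^2/(2t)$, and set $p=v-z_v/t$. Then $z_v$ also minimizes $\varphi(z)+p^Tz-\|z-z_v\|^2/(2t)$. Thus $p\in E$ and $\Psi(p)=v$. So $\Psi(E)$ is the whole space, and Lemma 1 applied with $Z/t$ proves the claim. ∎

**Lemma 3.** *Let $\phi_0$ be continuous and convex-concave on a product $Z_1\times Z_2$ of compact convex sets. Let $\phi=\phi_0+p_1^Tz_1-p_2^Tz_2$, with independent $p_j\sim\mathcal N(0,\sigma_j^2I)$, and let $t_1,t_2>0$. Except with probability at most $\sum_j4\,\mathrm{wid}(Z_j)/(\sigma_jt_j)$, every saddle point $z^*$ of $\phi$ satisfies*
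$$\max_{z_2\in Z_2}\Big\{\phi(z_1,z_2)-\frac{\|z_2-z_2^*\|^2}{2t_2}\Big\}\ge\phi(z^*)+\frac{\|z_1-z_1^*\|^2}{2t_1}\quad\text{for all }z_1\in Z_1. \tag{12}$$

*Proof.* Translate so that $0\in Z_2$. Define
$$\psi_\xi(z_1)=\max_{z_2\in Z_2}\Big\{\phi_0(z_1,z_2)-\xi^Tz_2-\frac{\|z_2\|^2}{2t_2}\Big\},\qquad E(p_1)=\{\xi:K(\psi_\xi+p_1^T\cdot)>t_1\}.$$
Let $\gamma_2$ be the law of $p_2$. Lemma 2 and Fubini's theorem give $\mathbb E\,\gamma_2(E(p_1))\le4\,\mathrm{wid}(Z_1)/(\sigma_1t_1)$.

Put $\xi^*=p_2-z_2^*/t_2$. The left side of (12) equals $\psi_{\xi^*}(z_1)+p_1^Tz_1$ up to a constant. It is minimized at $z_1^*$, with value $\phi(z^*)$. So (12) can fail only if $\xi^*\in E(p_1)$.

Now fix $p_1$. Let $z_2(\xi)$ maximize
$$\min_{z_1\in Z_1}\{\phi_0(z_1,z_2)+p_1^Tz_1\}-\xi^Tz_2-\frac{\|z_2\|^2}{2t_2}$$
over $Z_2$, and put $\Psi(\xi)=\xi+z_2(\xi)/t_2$. Strong concavity shows, as in Lemma 2, that $\Psi$ is 1-Lipschitz. Moreover $z_2(\xi^*)=z_2^*$, so $\Psi(\xi^*)=p_2$. Failure of (12) therefore implies $p_2\in\Psi(E(p_1))$. Apply Lemma 1 and average over $p_1$. ∎

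### A. Proof of Theorem 1

Let $B=\{\lambda:\|\lambda\|\le6R\}$. Lemma 2 with $t\to\infty$ shows that $\mathcal L$ almost surely has a unique saddle point on $\mathcal Y\times B$. On $\mathcal E$ this point is $(y^*,\lambda^*)$, and $Ay^*=\nabla g(\lambda^*)+b$. Write
$$u=y-y^*,\qquad\mu=\lambda-\lambda^*,\qquad\mathcal L^*=\mathcal L(y^*,\lambda^*),\qquad \mathsf e(y)=\mathcal L(y,\lambda^*)-\mathcal L^*\ge0 .$$
Then
$$\mathcal L(y,\lambda)-\mathcal L^*=\mathsf e(y)+\mu^TAu-D(\lambda), \tag{13}$$
where $D(\lambda)=g(\lambda)-g(\lambda^*)-\mu^T\nabla g(\lambda^*)$ satisfies
$$0\le D(\lambda)\le\mu^T(\nabla g(\lambda)-\nabla g(\lambda^*)).$$
Note also that (5) implies $\beta w\le\sigma/256$.

The following inequality replaces the classical step-size condition.

**Lemma 4.** *On $\mathcal E$, outside an event of probability at most $\delta/2$, there is a squared seminorm $q$ such that, for all vectors $u,u'$ and all $y\in\mathcal Y$,*
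$$4\beta\|A(u-u')\|^2\le\|u-u'\|_N^2/\alpha+q(u)+q(u'), \tag{14}$$
$$q(u)\le16\beta\|u\|_N^2,\qquad q(y-y^*)\le\min\{\mathsf e(y),\,32\pi\beta w^2\}. \tag{15}$$

*Proof in the allocation case.* Define
$$K_i(\lambda)=K\big(h_i+(a_i+W_i^T\lambda)^T\cdot\big),\qquad t_i(\lambda)=\min\{1,4K_i(\lambda)/\alpha\},\qquad T(\lambda)=\sum_it_i(\lambda).$$
We first prove that
$$\mathbb P\big(\mathcal E\cap\{T(\lambda^*)>M\}\big)\le\delta/2. \tag{16}$$

For a *fixed* $\lambda$, the variables $t_i(\lambda)$ are independent. Lemma 2 and (5) give $\mathbb P(t_i>t)\le\delta/(2Nt)$, and hence $\mathbb Et_i\le\frac\delta{2N}\ln\frac{2eN}\delta$. Since $e^t\le1+2t$ on $[0,1]$, every set $I$ of agents satisfies
$$\mathbb E\exp\Big(\sum_{i\notin I}t_i(\lambda)\Big)\le\frac{2eN}\delta. \tag{17}$$

To pass to $\lambda^*$, note that it minimizes $\Phi(\lambda)+b^T\lambda$, where
$$\Phi(\lambda)=g(\lambda)+\frac1N\sum_i\varphi_i(a_i+W_i^T\lambda),\qquad \varphi_i(p)=\max_{y_i\in\Omega_i}\{-p^Ty_i-h_i(y_i)\}.$$

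Assume first that every $h_i$ is strongly convex. Then the $\nabla\varphi_i$ and $\nabla\Phi$ are Lipschitz. Let $\mathcal F$ be the event that some $\lambda\in B$ satisfies $\nabla\Phi(\lambda)=-b$ and $T(\lambda)>M$. Condition on $a$, bound the density of $b$ by its maximum, and apply the area formula. This gives
$$\mathbb P(\mathcal F)\le\frac{e^{-M}}{(2\pi\sigma^2)^{m/2}}\int_B\mathbb E\big[e^{T(\lambda)}\det\nabla^2\Phi(\lambda)\big]\,d\lambda. \tag{18}$$

For almost every $(a,\lambda)$ we have $\nabla^2\Phi=\nabla^2g+\sum_iQ_i$, where $Q_i\succeq0$ depends only on $(a_i,\lambda)$. Write this matrix as $CC^T$, with
$$C=\big[(\nabla^2g)^{1/2},\,Q_1^{1/2},\dots,Q_N^{1/2}\big].$$
By the Cauchy–Binet formula, its determinant is the sum of the squared $m\times m$ minors of $C$. Each minor involves at most $m$ agents. Therefore
$$\det\nabla^2\Phi=\sum_{|I|\le m}c_I,$$
where $c_I\ge0$ depends only on $\lambda$ and $(a_i)_{i\in I}$. In the term indexed by $I$, use $\sum_{i\in I}t_i\le m$. The other $t_i$ are independent of $c_I$, so (17) yields
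$$\mathbb E\big[e^{T}\det\nabla^2\Phi\big]\le e^m\,\frac{2eN}\delta\,\mathbb E\det\nabla^2\Phi. \tag{19}$$

The fibres of $\nabla\Phi$ in $B$ are convex. By the area formula almost all of them are finite, and so contain at most one point. Thus $\int_B\det\nabla^2\Phi$ equals the volume of $\nabla\Phi(B)$. This set lies in a ball of radius $3w+6\kappa R$, since $\mathrm{diam}\,\Omega_i\le3w$. The unit ball has volume at most $(2\pi)^{m/2}$. Substituting (19) into (18) now gives
$$\mathbb P(\mathcal F)\le e^{-M}\,\frac{2eN}\delta\,\Theta^m\le\frac\delta2 .$$

For general $h_i$, apply this bound to $h_i+\|\cdot\|^2/j$, and denote the corresponding objects by $\Phi_j,T_j,\mathcal F_j$. The functions $\Phi_j$ converge uniformly to $\Phi$. Almost surely on $\mathcal E$, minimizers $\lambda_j$ of $\Phi_j+b^T\cdot$ over $B$ converge to $\lambda^*$, so they are eventually interior to $B$. Lower semicontinuity of $K$ gives $\liminf_jT_j(\lambda_j)\ge T(\lambda^*)$. Hence $T(\lambda^*)>M$ implies $\mathcal F_j$ for all large $j$. Fatou's lemma proves (16).

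Suppose now that $T(\lambda^*)\le M$. Put
$$q(u)=\frac1N\sum_i\vartheta_i\|u_i\|^2,\qquad\vartheta_i=\frac{16\beta}{1+32\beta K_i(\lambda^*)},$$
with $\vartheta_i=0$ if $K_i(\lambda^*)=\infty$. The definition of $K_i$ and the bound $\mathrm{diam}\,\Omega_i\le\sqrt{2\pi}\,w$ give (15).

Let $\Gamma_i=\min\{\alpha,2/\vartheta_i\}$. Since $2/\vartheta_i=4K_i(\lambda^*)+1/(8\beta)$,
$$\frac1N\sum_i\Gamma_i\le\frac{\alpha M}N+\frac1{8\beta}\le\frac1{4\beta}.$$
For every agent,
$$\|u_i-u_i'\|^2\le\Gamma_i\big(\|u_i-u_i'\|^2/\alpha+\vartheta_i\|u_i\|^2+\vartheta_i\|u_i'\|^2\big).$$
Since $\|A(u-u')\|\le\frac1N\sum_i\|u_i-u_i'\|$, the Cauchy–Schwarz inequality gives (14).

*Proof in the consensus case.* Let $s=\sigma/(16r_N)$, and let
$$\mathrm{sd}_i(v)=\max_{\|n\|=1}\min_{v'\in\Omega_i}n^T(v-v')$$
be the signed distance to $\Omega_i$. It is convex, 1-Lipschitz and nonpositive on $\Omega_i$, and it has a unit subgradient at every point. We first bound the size of
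$$I=\{i:\mathrm{sd}_i(\lambda^*+a_i)>-s\}.$$

Fix $\lambda$ and $i$, and put $\varphi(p)=\mathrm{sd}_i(\lambda+p)$. The proximal map $\Psi$ of $3s\varphi$ is 1-Lipschitz and moves points by at most $3s$. If $n$ is a unit subgradient at $p$, then $\Psi(p+3sn)=p$ and $\varphi(p+3sn)\ge\varphi(p)+3s$. Hence
$$\{\varphi>-2s,\ \|p\|\le\sigma r_N\}\subset\Psi(E),\qquad E=\{\varphi>s,\ \|p\|\le\sigma r_N+3s\}.$$
On $E$, the exponent in Lemma 1 is $3s\|p\|/\sigma^2\le3/16+9/256<\ln2$. The first inequality of that lemma gives
$$\mathbb P(\varphi(a_i)>-2s)\le2\,\mathbb P(\varphi(a_i)>s)+1/N. \tag{20}$$

Let $X_i(\lambda)$ equal $0$ if $\varphi(a_i)>s$, equal $2$ if $-2s<\varphi(a_i)\le s$, and equal $1$ otherwise. By (20), $\mathbb EX_i\le1+1/N$. Independence gives $\mathbb E\prod_iX_i(\lambda)\le e$.

The ball of radius $R$ has an $s$-net with at most $(3R/s)^m\le\Theta^m$ points. On $\mathcal E$ the point $\lambda^*$ is feasible, so the nearest net point satisfies $\prod_iX_i\ge2^{|I|}$. Markov's inequality and a union bound give
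$$\mathbb P(\mathcal E\cap\{|I|>M\})\le e\,\Theta^m2^{-M}\le\delta/2 .$$

Suppose that $|I|\le M$. By feasibility of $\lambda^*$,
$$\mathsf e(y)=\frac1N\sum_i\max_{v\in\Omega_i}(\lambda^*+a_i-v)^Ty_i\ \ge\ s\,\ell(y),\qquad \ell(y):=\frac1N\sum_{i\notin I}\|y_i\| .$$
In particular $y_i^*=0$ for $i\notin I$. Put $q(u)=16\beta\,\ell(u)^2$. Since $\ell\le c\le w$ on $\mathcal Y$ and $16\beta c\le s$, we obtain (15). Splitting the agents into $I$ and its complement gives
$$\|A(u-u')\|^2\le\frac{2M}N\|u-u'\|_N^2+4\ell(u)^2+4\ell(u')^2 .$$
Multiplying by $4\beta$ and using (5) proves (14). ∎

We now prove the theorem in three steps.

**Step 1: Growth inequalities.** Let $\rho=192R\sqrt m/(\sigma\delta)$, so that $\tau=40+32\rho/\beta$. Apply Lemma 3 to $N\mathcal L$ on $\mathcal Y\times B$. The noise levels are $\sigma$ and $N\sigma$, and we take $t_1=\alpha$ and $t_2=\rho/N$. Apply it again to $-N\mathcal L$, with the two variables and their parameters exchanged. Each application fails with probability at most $\delta/4$. Using (13) in the first, we obtain
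$$\|u\|_N^2/\alpha\le2\mathsf e(y)+\rho\|Au\|^2\qquad(y\in\mathcal Y), \tag{21}$$
$$\min_{y\in\mathcal Y}\Big\{\mathcal L(y,\lambda)+\frac{\|u\|_N^2}{2\alpha}\Big\}\le\mathcal L^*-\frac{\|\mu\|^2}{2\rho}\qquad(\lambda\in B). \tag{22}$$
From now on we work on the part of $\mathcal E$ where (14), (15), (21) and (22) hold. It has probability at least $\mathbb P(\mathcal E)-\delta$.

**Step 2: One-step contraction.** Define
$$U(u,\mu)=\|u\|_N^2/\alpha+q(u)+\|\mu-\beta Au\|^2/\beta,\qquad V=\sqrt{\beta U}.$$
The function $V$ is a norm. Let $(y^+,\lambda^+)$ be one step of (4) from $(y,\lambda)\in\mathcal Y\times B$. Write
$$\Delta=y^+-y,\quad G=\nabla g(\lambda)-\nabla g(\lambda^*),\quad\mathsf e^+=\mathsf e(y^+),\quad J=U(u,\mu)-U(u^+,\mu^+).$$

By (13), the optimality condition of (4a) states that for all $y'\in\mathcal Y$, with $u'=y'-y^*$,
$$\mathsf e(y')+\mu^TAu'\ge-X/2-\langle\Delta,u'\rangle_N/\alpha, \tag{23}$$
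where
$$X=-2\big(\mathsf e^++\mu^TAu^++\langle\Delta,u^+\rangle_N/\alpha\big).$$
Taking $y'=y^*$ shows that $X\ge0$.

By (4b), $\mu^+-\beta Au^+=\mu+\beta(A\Delta-G)$. Expanding the squares gives the identity
$$J=X+2\mathsf e^++\frac{\|\Delta\|_N^2}\alpha+q(u)-q(u^+)+2\mu^TG+\beta\|Au\|^2-\beta\|A\Delta-G\|^2 .$$
Let $S=\mathsf e^++q(u)+\|\Delta\|_N^2/\alpha$. By (14) and (15), $q(u^+)\le\mathsf e^+$ and $2\beta\|A\Delta\|^2\le S/2$. Cocoercivity of $\nabla g$ and $2\beta\kappa\le1$ give $2\beta\|G\|^2\le\mu^TG$. Therefore
$$J\ge X+\mu^TG+\beta\|Au\|^2+S/2, \tag{24}$$
and all four terms are nonnegative.

We next bound $U$ by a multiple of $J$. First,
$$\beta\|Au^+\|^2\le2\beta\|Au\|^2+S/2\le2J .$$
Applying (21) at $y^+$ and using $u=u^+-\Delta$, we get
$$\|u\|_N^2/\alpha+q(u)\le4S+2\rho\|Au^+\|^2\le(8+4\rho/\beta)J. \tag{25}$$
Second, let $y'$ attain the minimum in (22). By (13), (23) and (24),
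$$\frac{\|\mu\|^2}\rho\le X+\frac{2\langle\Delta,u'\rangle_N-\|u'\|_N^2}\alpha+2\mu^TG\le X+S+2\mu^TG\le2J .$$
It follows that $\|\mu-\beta Au\|^2/\beta\le(2+4\rho/\beta)J$. Adding (25) gives $U(u,\mu)\le\tau J/4$, and hence
$$V(u^+,\mu^+)\le(1-2/\tau)\,V(u,\mu). \tag{26}$$

**Step 3: The iterates stay in $B$.** Inequality (14) with $u'=0$ gives $\beta\|Au\|\le V/2$. Since $\alpha\beta\le N/8$,
$$\|\mu\|\le\tfrac32V,\qquad\beta\|u\|_N\le\sqrt{N/8}\;V. \tag{27}$$

Initially $\|u^0\|_N^2\le\mathrm{diam}(\mathcal Y)^2/N\le2\pi Nw^2$. By (5), (15) and $\beta w\le\sigma/256$,
$$\beta\big(\|u^0\|_N^2/\alpha+q(u^0)\big)\le(\sigma/20)^2 .$$
Together with (14), this gives $V(u^0,\mu^0)\le\sigma/20+2R+\sigma/40\le3R$.

Whenever $V\le3R$, (27) gives $\|\lambda\|\le5.5R$, so (26) applies. By induction,
$$V(u^k,\mu^k)\le3R(1-2/\tau)^k\quad\text{for all }k.$$
Now (27) gives (6). Finally, (7) follows by substituting $1/\beta=\max\{2\kappa,\,256wM/(\sigma\delta)\}$. ∎

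### B. Proof of Theorem 2

Almost surely the $a_i$ are distinct and $N(b+1)/2$ is not an integer. For $|b|<1$, the saddle point is then unique, and exactly one agent $j$ has $y_j^*\in(-1,1)$. Moreover $\lambda^*=-a_j$, and $a_i+\lambda^*\ne0$ for $i\neq j$.

Start with $y_i=y_i^*$ for all $i\ne j$. Near the saddle point, the projections keep these coordinates fixed and are inactive for agent $j$. Put $\omega=\sqrt{\alpha\beta/N}$ and
$$\zeta=\frac{y_j-y_j^*}{\sqrt{N\alpha}}+\mathrm i\,\frac{\lambda-\lambda^*}{\sqrt\beta}.$$
The three methods reduce to linear recursions.

- Algorithm (4) acts on $(\mathrm{Re}\,\zeta,\mathrm{Im}\,\zeta)$ by the matrix $\begin{pmatrix}1&-\omega\\ \omega&1-2\omega^2\end{pmatrix}$. Both eigenvalues have squared modulus $1-\omega^2$.
- EG multiplies $\zeta$ by $1+\mathrm i\omega-\omega^2$, whose squared modulus is $1-\omega^2+\omega^4$.
- OGDA reads $\zeta_{k+1}=(1+2\mathrm i\omega)\zeta_k-\mathrm i\omega\zeta_{k-1}$. Its two roots have squared moduli $(1\pm\sqrt{1-4\omega^2})/2$. With the usual initialization $\zeta_{-1}=\zeta_0\neq0$, the larger root has a nonzero coefficient, because the smaller root is not $1$.

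Since $\omega^2\le1/8$, all these moduli are below one. A sufficiently small $\zeta_0\ne0$ therefore keeps the trajectory in the linear regime. In each case the dominant modulus is at least $1-2\omega^2$, which proves the claim. ∎

### C. Proof of Corollary 2

For a stacked vector $p$, let $\bar p$ be the average of its blocks, and let $\mathrm{dev}(p)=\|p-\mathbf 1\otimes\bar p\|_N$. Put $z_i^*=\beta(W_iy_i^*-d_i-b)$. Feasibility gives $\bar z^*=0$, and (10) gives $\bar z^k=0$ and $\bar\lambda^{k+1}=\bar p^k$ for all $k$. Define
$$V_k=V(y^k-y^*,\bar\lambda^k-\lambda^*),\quad\epsilon_k=\mathrm{dev}(\lambda^k),\quad Z_k=\|z^k-z^*\|_N,\quad R_k=R(1-1/\tau)^k .$$
We prove by induction that
$$V_k\le3R_k,\qquad\epsilon_k\le\frac{R_k}{N\tau},\qquad Z_k\le5\sqrt N\,R_k. \tag{28}$$
For $k=0$, this follows from Step 3, $\epsilon_0=0$ and $Z_0\le R$.

Assume (28) at step $k$. Then $\bar\lambda^k\in B$. Let $(y^+,\lambda^+)$ be the exact step (4) from $(y^k,\bar\lambda^k)$. Proximal maps are nonexpansive, so
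$$\|y^{k+1}-y^+\|_N\le\alpha\epsilon_k,\qquad\|\bar\lambda^{k+1}-\lambda^+\|\le2\alpha\beta\epsilon_k .$$
By (15), $V(u,\mu)\le(\sqrt{\beta/\alpha}+5\beta)\|u\|_N+\|\mu\|$ for all $(u,\mu)$. Since $\sqrt{\alpha\beta}+7\alpha\beta\le2N$, inequality (26) gives
$$V_{k+1}\le(1-2/\tau)V_k+2N\epsilon_k\le3R_{k+1}.$$

Next, $p_i^k-z_i^*=\lambda_i^k+\beta W_i(2u_i^{k+1}-u_i^k)$. By (27),
$$\mathrm{dev}(p^k-z^*)\le\epsilon_k+\sqrt{N/8}\,(2V_{k+1}+V_k)\le4\sqrt N\,R_k .$$
Since $\tau\ge40$, we have $R_{k+1}\ge\frac{39}{40}R_k$. Using (10) and (11), we obtain
$$\epsilon_{k+1}\le\eta\big(\mathrm{dev}(p^k-z^*)+Z_k\big)\le9\eta\sqrt N\,R_k\le\frac{R_{k+1}}{N\tau},$$
$$Z_{k+1}\le\mathrm{dev}(p^k-z^*)+\epsilon_{k+1}\le5\sqrt N\,R_{k+1}.$$
This proves (28). The bounds (6) follow from (27) and $\|\lambda_i^k-\bar\lambda^k\|\le\sqrt N\epsilon_k$. The iteration and round counts follow from (7) and (10). ∎
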